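# A PREDICTION THRESHOLD FOR EMPIRICAL PROCESSES OF GAUSSIAN SEQUENCES

Claude

*Autonomous unpublished manuscript*

The empirical process of a stationary Gaussian sequence with a spectral density is compared in total variation with that of an independent sample. Let $s_n$ be the error in predicting the $n$th term from the preceding ones. The two laws are asymptotically singular whenever $\limsup ns_n<1$. The exponent cannot be improved. If $s_n\ge n^{-b}$ for some $b<1$, and the density is continuous, less than twice its mean, positive at the origin and has finitely many zeros, then the laws are mutually contiguous and their likelihood ratio has an explicit limit. Both cases occur for infinitely differentiable densities.

*AMS subject classifications.* Primary 60G15, 60F17; secondary 60G25, 62G30.
*Key words and phrases.* Empirical processes, contiguity, prediction error, random permutations.

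**1. Introduction and main theorems.** Let $\{\zeta_j\}$ be a stationary sequence of jointly Gaussian standard normal variables with spectral density $f$, normalized so that

$$r_k=E\zeta_0\zeta_k=\frac1{2\pi}\int_{-\pi}^{\pi}e^{ik\lambda}f(\lambda)\,d\lambda .$$

Thus $f$ has mean $1$. Write $s_n^2=\operatorname{Var}(\zeta_n\mid\zeta_1,\dots,\zeta_{n-1})$. With $\Phi$ the standard normal distribution function, put

$$Y_n(t)=n^{-1/2}\sum_{j=1}^n\big(1\{\Phi(\zeta_j)\le t\}-t\big),\qquad 0\le t\le1. \tag{1.1}$$

Deo [7] carried Billingsley's theorem on weak convergence of empirical processes ([2], Theorem 22.1) over to a class of strong-mixing sequences. His examples are the processes (1.1) for which $f$ has no zeros and has a Hölder continuous sixth derivative. The mixing rate has since been lowered to $O(n^{-a})$, $a>1$ (Rio [11]). For Gaussian sequences more is known.

THEOREM (Csörgő and Mielniczuk [5]). *If $\sum|r_k|<\infty$, then $Y_n$ converges weakly in $D[0,1]$ to a Gaussian process.*

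So the zeros of $f$ are no obstacle to weak convergence. We ask how far they can go before a much stronger conclusion breaks down. Let $Q_n$ be the law of $Y_n$, let $P_n$ be its law for independent observations, and let $L_n=dQ_n/dP_n$. The laws are *mutually contiguous* if $P_n(A_n)\to0$ and $Q_n(A_n)\to0$ are equivalent for all events $A_n$. Every statement about the order statistics that has probability tending to one under independence then remains true for $\{\zeta_j\}$.

Our first theorem gives an obstruction.

THEOREM 1. (a) *If $\limsup ns_n<1$, there are $c>0$ and events $A_n$ with $P_n(A_n)\le e^{-cn}$ and $Q_n(A_n)\to1$.*

(b) *If $f$ is bounded, then $Q_n\{\log L_n>C(n/s_n)^{1/2}\log^2n\}\to0$ for some $C$. Hence no such events exist if $f$ is bounded and $ns_n/\log^4n\to\infty$.*

The main result is that contiguity can persist up to the same exponent. Put $v_1=f(0)$ and $v_m=\sum_{k\in\mathbb Z}r_k^m$ for $m\ge2$. Let $Z,Z_1,Z_2,\dots$ be independent standard normal variables.

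THEOREM 2. *Suppose that*

$$f\text{ is continuous},\quad f<2,\quad f(0)>0,\quad f\text{ has finitely many zeros}, \tag{1.2}$$

*and that $s_n\ge n^{-b}$ for some $0<b<1$ and all large $n$. Then $P_n$ and $Q_n$ are mutually contiguous, and under $P_n$ the ratio $L_n$ converges in distribution to*

$$L=\prod_{m\ge1}v_m^{-1/2}\exp\{\tfrac12(1-v_m^{-1})Z_m^2\}. \tag{1.3}$$

*In particular the total variation distance between $P_n$ and $Q_n$ tends to $\frac12E|L-1|<1$.*

Section 3 gives, for each $b>0$, a $C^\infty$ density satisfying (1.2) with $s_n\asymp n^{-b}$. We do not decide contiguity throughout the window $s_n=n^{-1+o(1)}$. Nor do we know whether the bound $f<2$ or the finiteness of the zero set can be dropped.

The closest published comparisons of unordered samples appear to be the following. De Bernardini, Gallesco and Popov [6] treat Markov chains that regenerate in one step. Han and Niles-Weed [8] treat shuffled independent variables, and Jiao, Wu and Xu [9] treat broken samples. These results rest on regeneration or conditional independence. When $f$ has a zero, the sequence has no additive white noise component, and the sequences in Section 3 are even deterministic.

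We use the second moment method. The complex Gaussian calculation in Lemma 4 adapts the permanent bound of [8], and the level sets in Lemma 7 come from the proof of Cheeger's inequality.

**2. Proofs.** Let $\gamma$ be standard Gaussian measure in any dimension, $\|\cdot\|_p$ its $L^p$ norm, and $h_m$ the orthonormal Hermite polynomials. Write $[n]=\{1,\dots,n\}$ and $\zeta=(\zeta_1,\dots,\zeta_n)$. Let $R$ be the covariance matrix of $\zeta$ and $\ell$ its density with respect to $\gamma$. Vectors in $\mathbb R^n$ are extended by zero to $\mathbb Z$ when necessary, so that $t^TRt=(2\pi)^{-1}\int|\hat t|^2f$.

A permutation $\sigma$ acts by $(\sigma x)_{\sigma(j)}=x_j$, and $E_\sigma$ is the average over all permutations of $[n]$. Since $Y_n$ and the order statistics determine each other, we may take

$$L_n(x)=E_\sigma\,\ell(\sigma x).$$

Throughout, $n$ is large. Constants $C$ do not depend on $n$, $\sigma$ or the sets $J\subset[n]$.

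LEMMA 1 (Chen, Dafnis and Paouris [4], Theorem 1). *Let $W$ be a centered Gaussian vector whose covariance matrix is at most $\beta$ times its diagonal. Then $E\prod|g_j(W_j)|\le\prod(E|g_j(W_j)|^\beta)^{1/\beta}$ for all measurable $g_j$.*

LEMMA 2. *Divide the line into cells $I$ of length $w$, and divide $[k]$ into classes $a$. For $x\in\mathbb R^k$, let $N_{a,I}$ count the $j$ in class $a$ with $x_j\in I$. If each $p_i(\cdot\mid y_1,\dots,y_{i-1})$ is a normal density with standard deviation at least $s$, then*

$$\sum_\tau\prod_{i=1}^kp_i(x_{\tau(i)}\mid x_{\tau(1)},\dots,x_{\tau(i-1)})\le(w^{-1}+s^{-1})^k\prod_{a,I}N_{a,I}!,$$

*where $\tau$ runs over the permutations preserving each class.*

PROOF. Each density has total variation at most $1/s$, so $\sum_I\sup_Ip_i\le w^{-1}+s^{-1}$. Build $\tau$ at random as follows. At step $i$, choose the cell $I$ with probability $\sup_Ip_i/(w^{-1}+s^{-1})$. Then choose $\tau(i)$ uniformly among the unused $j$ in the class of $i$ with $x_j\in I$. Stop if no cell is chosen or there is no such $j$. The probability of producing a given $\tau$ is at least its summand divided by the asserted bound. ∎

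Let $L_J(x)$ be the average of $\ell(\sigma x)$ over the $\sigma$ with $\sigma J=J$.

LEMMA 3. *If $f\le\beta$, then for all $J\subset[n]$ and $y>0$,*

$$P\{\log L_J(\zeta)>C(n/s_n)^{1/2}\log^2n+y,\ \max_j|\zeta_j|\le\log n\}\le e^{-y/\beta}.$$

PROOF. Use the classes $J$ and $J^c$, of sizes $n_a$, and take $w=(s_n/n)^{1/2}$. The number $N$ of cells meeting $[-\log n,\log n]$ is at most $3w^{-1}\log n$. Put

$$\nu_a(I)=N_{a,I}/n_a,\qquad \Theta=\sum_{a,I}N_{a,I}\log\frac{\nu_a(I)}{\gamma(I)}.$$

The standard normal density at $x\in I$ is at least $w^{-1}\gamma(I)e^{-w|x|}$. The usual multinomial estimate gives $\prod_IN_{a,I}!/n_a!\le(n+1)^N\prod_I\nu_a(I)^{N_{a,I}}$. So when $\max|\zeta_j|\le\log n$, Lemma 2 yields

$$\log L_J(\zeta)\le nw/s_n+nw\log n+2N\log(n+1)+\Theta .$$

Apply Lemma 1 to the step functions $(\nu_a(I)/\gamma(I))^{1/\beta}$. It shows that each fixed array of counts has probability at most $e^{-\Theta/\beta}$. There are at most $(n+1)^{2N}$ arrays, and the lemma follows. ∎

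PROOF OF THEOREM 1. Part (b) is Lemma 3 with $J$ empty. For (a), keep only the identity permutation:

$$L_n(\zeta)\ge\frac{\ell(\zeta)}{n!}=\prod_{j\le n}(js_j)^{-1}\exp\{\tfrac12|\zeta|^2-\tfrac12\zeta^TR^{-1}\zeta\}.$$

Both $|\zeta|^2/n$ and $\zeta^TR^{-1}\zeta/n$ tend to $1$ in probability. So for small $c>0$ the event $A_n=\{L_n\ge e^{cn}\}$ has $Q_n(A_n)\to1$. Markov's inequality gives $P_n(A_n)\le e^{-cn}$. ∎

From now on we assume the hypotheses of Theorem 2, and put

$$\beta=\max f<2,\qquad c=(1-b)/4,\qquad \eta=c/10,\qquad k_0=n^{1-c}.$$

By Parseval's identity, $\sum_{k\ne0}r_k^2<1$. Hence $|v_m-1|<1$ for all $m$, and $v_m\to1$ geometrically. The product (1.3) therefore converges in $L^2$, is positive by Kakutani's theorem, and satisfies

$$EL=1,\qquad EL^2=\prod_m\{1-(v_m-1)^2\}^{-1/2}. \tag{2.1}$$

The second moment of $L_n$ is $E_\sigma D(\sigma)$, where

$$D(\sigma)=\int\ell(x)\ell(\sigma x)\,d\gamma=\det\{I-(R-I)\sigma^T(R-I)\sigma\}^{-1/2}. \tag{2.2}$$

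Let $\Lambda=R+\sigma^TR\sigma$ have eigenvalues $\mu_1\le\dots\le\mu_n\le4$. Write

$$|t|_\Lambda^2=t^T\Lambda t,\qquad X(\theta)=\tfrac12\sum_i\log^+(\theta/\mu_i).$$

The next lemma reduces the problem to the small eigenvalues of $\Lambda$. We then show that small eigenvalues force $\sigma$ to map one member of a small family of sets onto another.

LEMMA 4. *For every sufficiently small $\varepsilon>0$ the following hold.*

(a) *If $|J|=k\le k_0$, then $E_\sigma[De^{-X(\varepsilon)}\mid\sigma(j),\,j\in J]\le C^{k+1}$, where $C$ may depend on $\varepsilon$.*

(b) $\limsup_nE_\sigma[D;\ \mu_1\ge\varepsilon]\le EL^2$.

PROOF. *Step 1: reflection.* The determinant (2.2) is unchanged when $R$ is replaced by $R^*=2I-R$. A vector with covariance $R^*$ can be written as a sum of independent centered Gaussian vectors,

$$\zeta^*=aT+W+(\varepsilon/2)^{1/2}W',\qquad a^2=\varepsilon/24 .$$

Here $W'$ is standard, $T$ has spectral density $24(1-f/\varepsilon)^+$, and $W$ has spectral density $2-\max(f,\varepsilon)-\varepsilon/2$.

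Let $B$ be the covariance of $T$ and $\delta=B_{jj}$. Then $B\le24I$, and $\delta\to0$ as $\varepsilon\to0$. If $\varepsilon<f(0)$, Fejér's theorem gives $\operatorname{Var}\sum_{j\le n}T_j=o(n)$. The density of $W$ is at most $2-3\varepsilon/2$, and its mean is $1-\varepsilon/2-a^2\delta$. So Lemma 1 applies to $W$ with exponent $2$.

Define

$$u_l(t)=(l!)^{-1/2}E(t+i\delta^{1/2}Z)^l,\qquad \psi(t)=(1-4\delta)^{-1/2}e^{2t^2}-1 .$$

Then $Eu_l(T_i)u_l(T_j)=B_{ij}^l$ and $u_l'=l^{1/2}u_{l-1}$. Since $u_l(t)^2\le E(t^2+\delta Z^2)^l/l!$, we have

$$\sum_{l\ge1}u_l^2\le\psi,\qquad\sum_{l\ge2}(u_l')^2\le\psi . \tag{2.3}$$

Let $\ell_t$ be the density of $\zeta^*$ given $T=t$, with respect to $\gamma$. Put $m=n-k$, and let $S_J$ denote symmetrization in the coordinates outside $J$. Define $\kappa\in(0,1)$ by $\kappa^6=1-\varepsilon/2$. Set $\|\Psi\|_*^2=\sum_l\kappa^{-2l}\|\Psi^{(l)}\|_2^2$, where $\Psi^{(l)}$ is the Hermite component of $\Psi$ of total degree $l$.

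*Step 2: a bound for fixed $t$.* We claim that

$$\|S_J\ell_t\|_*\le C^{k+1}\exp\Big\{\frac14\sum_{j\in J}\psi(t_j)+\frac1{4m}\sum_{l\ge1}\Big(\sum_{j\notin J}u_l(t_j)\Big)^2\Big\}. \tag{2.4}$$

Let $z=\sum_{l=0}^K\kappa^{-l}\xi_lh_l$, where the $\xi_l$ are independent standard complex normal variables. Take $z_j=z$ for $j\notin J$, and independent copies of $z$ for $j\in J$. Orthogonality of the monomials in the $\xi_l$ gives

$$\|S_J\ell_t\|_*^2=\lim_{K\to\infty}\frac1{m!}E\Big|\int\ell_t(x)\prod_jz_j(x_j)\,d\gamma\Big|^2 .$$

Let $U_\rho h_l=\rho^lh_l$, and let $V_j$ be the density of $(at_j+W_j)/\kappa^3$ with respect to $\gamma$. Put $\bar V=m^{-1}\sum_{j\notin J}V_j$. Integrate out $W'$, apply Lemma 1 to $W$, and use the arithmetic-geometric mean inequality. The squared modulus above is then at most

$$\prod_{j\in J}\int|U_{\kappa^3}z_j|^2V_j\,d\gamma\ \Big(\int|U_{\kappa^3}z|^2\bar V\,d\gamma\Big)^m .$$

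Let $p=(1+\kappa^2)/(1-\kappa^2)\le12/\varepsilon$. Hölder's inequality and Nelson's inequality $\|U_\rho g\|_{1+\rho^{-2}}\le\|g\|_2$ give

$$\int|U_{\kappa^3}z|^2V\,d\gamma\le\|V\|_p\sum_l\kappa^{2l}|\xi_l|^2 .$$

By the multinomial theorem, the $m$th moment of the last sum is at most $m!\prod_{l\ge1}(1-\kappa^{2l})^{-1}$. Thus

$$\|S_J\ell_t\|_*^2\le C^{k+1}\|\bar V\|_p^m\prod_{j\in J}\|V_j\|_p .$$

The Hermite coefficients of $V_j$ are $(a/\kappa^3)^lu_l(t_j)$, and $(p-1)a^2/\kappa^6\le1$. Nelson's inequality therefore gives $\|V_j\|_p^2\le1+\psi(t_j)$ and $\|\bar V\|_p^2\le1+\sum_{l\ge1}(m^{-1}\sum_{j\notin J}u_l(t_j))^2$. This proves (2.4).

*Step 3: averaging over $t$.* Consider the convex set

$$G_J=\Big\{t:\sum_{j\in J}\psi(t_j)\le k,\ \sum_{j\notin J}\psi(t_j)\le m/100\Big\},$$

and put $\ell^J=E[\ell_T;T\in G_J]$. Let $F(t)^2=m^{-1}\sum_{l\ge2}(\sum_{j\notin J}u_l(t_j))^2$. By (2.3), $F$ has Lipschitz constant $1/10$ on $G_J$.

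For small $\delta$ we have $EF(T)^2\le2\max_i(B^2)_{ii}\le48\delta$ and $E\psi(T_j)=O(\delta)$. Hence $P\{T\in G_J,F(T)\le1\}>\frac12$. Gaussian concentration, applied to a Lipschitz extension of $F|_{G_J}$, yields

$$P\{T\in G_J,\ F(T)>1+y\}\le e^{-2y^2}.$$

The term $l=1$ in (2.4) involves the normal variable $m^{-1/2}\sum_{j\notin J}T_j$. Its variance tends to zero uniformly for $k\le k_0$. So (2.4) and the Cauchy–Schwarz inequality give

$$\|S_J\ell^J\|_*\le C^{k+1}. \tag{2.5}$$

*Step 4: removing the restriction on $t$.* Fix $\sigma$. The positive measure

$$\mathcal M(dx,dt,dt')=\ell_t(x)\ell_{t'}(\sigma x)\,\gamma(dx)\,P(T\in dt)\,P(T\in dt')$$

has mass $D(\sigma)$. Under $\mathcal M/D$, the vector $x$ is centered Gaussian with precision matrix

$$(R^*)^{-1}+\sigma^T(R^*)^{-1}\sigma-I\ \ge\ \Lambda/4 .$$

Raise to $\varepsilon/4$ every eigenvalue of this matrix that is smaller, and leave the conditional law of $(t,t')$ given $x$ unchanged. Call the resulting probability $\nu$. Comparison of the Gaussian densities shows that $\mathcal M\ge De^{-X(\varepsilon)}\nu$.

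Given $x$, the vector $t$ has mean $aB(R^*)^{-1}x$ and covariance at most $B$. So under $\nu$ it has covariance at most $(1+4(2-\beta)^{-2})B$, and the same holds for $t'$. This factor does not depend on $\varepsilon$. For small $\varepsilon$, Markov's inequality therefore gives $\nu\{t\in G_J,t'\in G_{\sigma J}\}\ge\frac12$. Hence

$$De^{-X(\varepsilon)}\le2\int\ell^J(x)\,\ell^{\sigma J}(\sigma x)\,d\gamma . \tag{2.6}$$

Averaging with $\sigma$ fixed on $J$ symmetrizes both factors in the remaining coordinates. Now (a) follows from (2.5) and the Cauchy–Schwarz inequality.

*Step 5: proof of* (b). By the Gaussian Poincaré inequality, $n^{-1}\sum\psi(t_j)$ has variance $O(1/n)$, both for $t=T$ and, uniformly in $\sigma$, under $\nu$. So $P(T\in G_\emptyset)\to1$, and for empty $J$ the factor $2$ in (2.6) can be replaced by $1+o(1)$. With $\Psi_n=S_\emptyset\ell^\emptyset$, it remains to show that $\limsup\|\Psi_n\|_2^2\le EL^2$.

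Put $Z_{n,l}(x)=n^{-1/2}\sum_jh_l(x_j)$. By the Breuer–Major theorem [3], the Peccati–Tudor theorem and hypercontractivity (see [10]),

$$(Z_{n,l}(\zeta))_{l\le K}\to(v_l^{1/2}Z_l)_{l\le K}\quad\text{in law and with all moments}. \tag{2.7}$$

The same holds under $\gamma$ with all variances equal to $1$. It also holds for $\zeta^*$, with variances $v_l^*=1+(-1)^l(v_l-1)$. Let $L^*$ be the product (1.3) formed with the $v_l^*$. By (2.1), $E(L^*)^2=EL^2$.

By (2.5), $\|\Psi_n\|_2\le\int\Psi_nH_n\,d\gamma+C\kappa^K$ for some symmetric polynomial $H_n$ of degree at most $K$ with $\|H_n\|_2=1$. Write $H_n$ as a polynomial of degree at most $K$ in $Z_{n,1},\dots,Z_{n,K}$. Its coefficients are bounded, because the Gram matrix of the monomials has a nonsingular limit. Along any subsequence on which the coefficients converge, the limiting polynomial $H=H(Z_1,\dots,Z_K)$ has $EH^2=1$, and

$$\int\Psi_nH_n\,d\gamma=E[H_n(\zeta^*);T\in G_\emptyset]\to EL^*H\le(EL^2)^{1/2}.$$

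Let $K\to\infty$. ∎

For $|J|=k<n$, let $\mathcal E_J$ be the $(k+1)$-dimensional space of vectors in $\mathbb R^n$ that are constant off $J$. Let $\Delta_J$ be the determinant of the quadratic form $\Lambda$ on $\mathcal E_J$. It depends only on the restriction of $\sigma$ to $J$.

LEMMA 5. *We have $\Delta_J\ge n^{-2k-3}$. If $1\le k\le k_0$ and $|J'|=k$, then*

$$E_\sigma[\Delta_J^{-1/2};\ \sigma J=J']\le n^{3/2}(Cn^{\eta-c})^k .$$

PROOF. On $\mathcal E_J$, the form $R$ is the covariance of the variables $\zeta_j$, $j\in J$, and $(n-k)^{-1/2}\sum_{j\notin J}\zeta_j$. Order these by the last index they involve. The successive conditional standard deviations are at least $s_n$, except that of the normalized sum, which is at least $s_nn^{-1/2}$. This proves the first assertion.

Truncating $f$ at a low level and renormalizing gives a density $f^\circ$ of mean $1$ with $f^\circ\le1+\eta$ and $f^\circ\le Cf$. Let $V$ be the above vector of $k+1$ variables, formed for $f^\circ$. Let $p_\sigma$ be the Lebesgue density of

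$$\Big((\zeta_{\sigma(j)})_{j\in J},\ (n-k)^{-1/2}\sum_{j\notin J'}\zeta_j\Big).$$

Since $Ep_\sigma(V)$ is the density at zero of a difference of independent Gaussian vectors, $\Delta_J^{-1/2}\le C^kEp_\sigma(V)$.

Let $N=\lceil n^b\rceil$, and identify cells of length $1/N$ modulo $1$. This gives $N$ sets, each of $\gamma$-measure at most $2/N$. Let $N_i$ count how many of the first $k$ coordinates of $V$ lie in the $i$th set, and put $\Theta=\prod(N_i/k)^{N_i}\le1$.

Bound the conditional density of the normalized sum by $n^{3/2}$, and apply Lemma 2 to the other factors. Merging cells only increases the product of factorials, so

$$E_\sigma[p_\sigma(V)\mid\sigma J=J']\le n^{3/2}(2N)^k\prod N_i!/k!\le n^{3/2}(2eN)^k\Theta .$$

By Lemma 1, the probability of a given array $(N_i)$, multiplied by $\Theta^{1/(1+\eta)}$, is at most $(2/N)^{k/(1+\eta)}$. There are at most $\binom{k+N}k$ arrays. The required expectation is therefore at most

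$$n^{3/2}C^kN^{\eta k}\binom{k+N}k\Big/\binom nk\le n^{3/2}C^kn^{\eta k}\Big(\frac{k+N}n\Big)^k .$$

Finally, $k+N\le2n^{1-c}$. ∎

We now define the family of sets. Let $\lambda_1,\dots,\lambda_q$ be the zeros of $f$ on the circle. If there are none, take $q=1$ and $\lambda_1=\pi$. A list $\mathcal D$ of at most $4n$ vectors in $\mathbb R^n$ will be specified below.

Call $J$ *simple* if $1\le|J|\le(1-\frac1{6q})n$ and $J$ equals $\{j:v_j>1\}$ or $\{j:|v_j|>1\}$, where $v$ is a linear combination of at most $\vartheta|J|$ members of $\mathcal D$. Call $J$ a *witness* for $\sigma$ if both $J$ and $\sigma J$ are simple.

As $v$ ranges over a space of dimension $d$, there are at most $\sum_{i\le d}\binom ni$ sets $\{j:v_j>1\}$, by Sauer's lemma. So there are at most $(4en/\vartheta k)^{3\vartheta k}$ simple sets of size $k$. Since $n/k$ is bounded away from $1$, we can fix $\vartheta=\vartheta(\eta,q)>0$ so that

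$$\#\{J\text{ simple}:|J|=k\}\le\binom nk^{\eta}. \tag{2.8}$$

Fix a prime $r\ge\max(6/\vartheta,2/\eta)$ such that no two distinct $\lambda_i$ differ by a multiple of $2\pi/r$. Choose a symmetric neighborhood of $\{\lambda_i\}$ whose $r$ translates by such multiples are disjoint. Let $\Pi$ be the projection of $\ell^2(\mathbb Z)$ onto the sequences with spectrum in this neighborhood. For every residue class $I$ modulo $r$, disjointness gives $r\Pi1_I\Pi=\Pi$. Also $f$ is bounded below outside the neighborhood. Therefore

$$|t-r\Pi1_It|^2\le(1+r)^2|t-\Pi t|^2\le C_1t^TRt \tag{2.9}$$

for some $C_1\ge1$.

Next divide $[n]$ into intervals, called blocks, with lengths between $M$ and $2M$. The large constant $M$ will be chosen later. On each block take a basis of the $q$-dimensional *block space* of real vectors of the form $(\sum_ac_ae^{ij\lambda_a})_j$.

The list $\mathcal D$ consists of these bases, the coordinate vectors $e_j$, and the restrictions to $[n]$ of the vectors $\Pi e_j$ and $r\Pi1_I\mathbf 1-\mathbf 1$. Here $j\in[n]$, and $\mathbf 1$ is the indicator of $[n]$.

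LEMMA 6. *There is a constant $A$, not depending on $M$, with the following property. If $\mu_1<n^{-2A}$, then $\sigma$ has either a witness of size greater than $n/4$, or a witness $J$ of size $k\ge2/\eta$ with*

$$\exp X(n^{-2A})\le2^{k+1}\Delta_J^{-1/2}. \tag{2.10}$$

PROOF. Put $\omega=(81rC_1)^{-1}$, $\rho_0=n^{1+1/\omega}$ and $A=r+7+1/\omega$. Consider a Gaussian vector $\tau$ with covariance $\Lambda^{-1}$. With positive probability, $|\tau|_\Lambda^2\le2n$ and every $|\tau_i-\tau_j|$ is at least $n^{-3}$ times the standard deviation of $\tau_i-\tau_j$. Fix such a $\tau$. Let $\tau_{j_0}$ be a median coordinate, and put $y=\tau-\tau_{j_0}\mathbf 1$. Then

$$|t_j-t_{j_0}|\le n^3|y_j|\,|t|_\Lambda\qquad\text{for all }t\in\mathbb R^n .$$

Let $J$ be any set of size $k<n$ containing $\{j:|y_j|>\rho_0\}$. With $K=n^4\rho_0$, every $t$ lies within distance $K|t|_\Lambda$ of $\mathcal E_J$. Let $\mu_1'\le\dots\le\mu_{k+1}'\le4$ be the eigenvalues of $\Lambda$ on $\mathcal E_J$.

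Suppose $\mu_i<n^{-2A}$. If $t$ is in the span of the first $i$ eigenvectors, its projection $t'$ on $\mathcal E_J$ satisfies $|t'|\ge|t|/2$ and $|t'|_\Lambda\le3K|t|_\Lambda$. So $i\le k+1$ and, by the minimax principle,

$$\mu_i'\le36K^2\mu_i\le n^{2A}\mu_i .$$

This proves (2.10) for $J$. It also gives $\mu_1'\le36n^{-2r-4}$, whereas Lemma 5 gives $\mu_1'\ge4^{-k}n^{-2k-3}$. Hence every such $J$ has $k\ge r$.

Let $k(\rho)=\#\{j:|y_j|>\rho\}$. Choose $\rho\in\{2^{-i}\rho_0:i\ge0\}$ to maximize $k(\rho)\rho^\omega$, and take $J=\{j:|y_j|>\rho\}$. Since $n\rho^\omega\ge\rho_0^\omega$, we have $\rho\ge n$. Also $k(2^{-i}\rho)-k\le(2^{i\omega}-1)k\le\omega2^ik$, so

$$\sum_{j\notin J}y_j^2\le\sum_{i\ge1}4^{1-i}\rho^2\,\omega2^ik=4\omega\rho^2k .$$

Put $x=2\rho^{-1}1_Jy$ and $t=2\rho^{-1}(\tau-1_{J^c}y)$. Then $t=x+\alpha\mathbf 1$ for a scalar $\alpha$, and $|t|_\Lambda^2\le81\omega k$.

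Choose a residue class $I$ with $|I\cap J|\le k/r$. Let $v$ be the restriction of $r\Pi1_It-\alpha\mathbf 1$ to $[n]$. It is a combination of at most $k/r+1$ members of $\mathcal D$, and (2.9) gives $|v-x|^2\le k/r$. Now $|x_j|>2$ on $J$ and $x_j=0$ elsewhere. After correcting at most $k/r$ coordinates of $v$, we therefore have

$$\{v>1\}=\{x>0\},\qquad\{v<-1\}=\{x<0\}.$$

In all, at most $3k/r\le\vartheta k/2$ members of $\mathcal D$ are used. The same argument applies to $\sigma t=\sigma x+\alpha\mathbf 1$.

If $k\le n/2$, then $J$ is a witness. Otherwise take the larger of $\{x>0\}$ and $\{x<0\}$. Its size lies between $k/2$ and $n/2$, by the choice of the median, so it is a witness. ∎

LEMMA 7. *Let $M$ be large, and then let $\varepsilon$ be small. If $\Lambda$ has $d\ge1$ eigenvalues below $\varepsilon$, then $\sigma$ has a witness of size at least $Md/(72q)$.*

PROOF. For large $M$, the exponentials $e^{ij\lambda_a}$ are nearly orthogonal on each block. Their sums over blocks are bounded, since no $\lambda_a$ is $0$. Thus a vector $v$ in the space of a block of length $M'$ satisfies

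$$\|v\|_\infty^2\le2q|v|^2/M',\qquad\Big|\sum v_j\Big|\le C\|v\|_\infty, \tag{2.11}$$

with $C$ independent of $M$. It follows that $\sum|v_j|\ge M'\|v\|_\infty/(2q)$, and then that $\sum v_j^-\ge M'\|v\|_\infty/(5q)$. So at least $M'/(5q)$ coordinates of $v$ are nonpositive.

Let $\Xi$ be the orthogonal projection on the sum of the block spaces. Each block space is the kernel, within its block, of the recurrence with characteristic polynomial $H(x)=\prod(x-e^{i\lambda_a})$. Hence

$$|t-\Xi t|^2\le C_M\int|H(e^{i\lambda})|^2|\hat t(\lambda)|^2d\lambda .$$

For every $\theta>0$ we have $|H|^2\le\theta+C_\theta f$. So for small $\varepsilon$, the inequality $t^TRt\le\varepsilon|t|^2$ implies

$$|t-\Xi t|\le|t|/M,\qquad\|t\|_\infty^2\le3q|t|^2/M . \tag{2.12}$$

For such $t$ and $y>0$, put $J_y(t)=\{j:t_j>y^{1/2}\}$ and

$$N_y(t)=q\,\#\{\text{blocks meeting }J_y(\Xi t)\}+|J_y(t)\,\triangle\,J_y(\Xi t)| .$$

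Then $J_y(t)=\{v>1\}$ for a combination $v$ of at most $N_y(t)$ members of $\mathcal D$. Also $|J_y(t)|\le(1-\frac1{5q})n+N_y(t)$. By (2.11) and (2.12),

$$\int_0^\infty N_y(t)\,dy\le\frac{2q^2}M|t|^2+2|t|\,|t-\Xi t|\le\frac{4q^2}M|t|^2 .$$

Let $\tau$ be a standard Gaussian vector in the span of the $d$ eigenvectors. These estimates apply to both $\tau$ and $\sigma\tau$. By (2.12), $E\tau_j^2\le3q/M$. Put $y_0=9q/M$. Since $\min(u,y_0)\ge u-u^2/(4y_0)$,

$$E\int_0^{y_0}|J_y(\tau)|\,dy=\tfrac12\sum_jE\min(\tau_j^2,y_0)\ge\tfrac38d .$$

Consequently, for some $\tau$ and $y$,

$$|J_y(\tau)|-\frac M{32q^2}\{N_y(\tau)+N_y(\sigma\tau)\}\ge\frac d{8y_0}=\frac{Md}{72q}.$$

If $32q^2/M\le\min(\vartheta,\frac1{30q})$, both $J_y(\tau)$ and $\sigma J_y(\tau)=J_y(\sigma\tau)$ are simple. ∎

PROOF OF THEOREM 2. Take $A$ from Lemma 6. Choose $M$ large enough for Lemma 7, with $M/(72q)\ge2A(1+1/\eta)/c$. Then choose $\varepsilon<1$ small enough for Lemmas 4 and 7.

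*Truncation.* Let $\mathcal G$ be the set of $x$ such that $L_J(x)\le\binom n{|J|}^{1/2}$ for all simple $J$ with $|J|>k_0$. For these sizes $k$, the number $\log\binom nk$ is at least a constant multiple of $k_0$. On the other hand, $(n/s_n)^{1/2}\log^2n=o(k_0)$. So Lemma 3 and (2.8) give

$$P(\zeta\notin\mathcal G)\le o(1)+\sum_k\binom nk^{\eta-1/5}\to0,$$

where the sum is over $k_0<k\le(1-\frac1{6q})n$.

Define $\tilde L_n$ and $\tilde D$ like $L_n$ and $D$, with $\ell1_{\mathcal G}$ in place of $\ell$. Then

$$\|L_n-\tilde L_n\|_1\to0,\qquad\tilde D\le D,\qquad\|\tilde L_n\|_2^2=E_\sigma\tilde D .$$

*Permutations with a large witness.* Let $J,J'$ be simple sets of size $k>k_0$. The function $L_{J'}$ is invariant under the permutations preserving $J'$. So the average of $\ell1_{\mathcal G}$ over these permutations is everywhere at most $\binom nk^{1/2}$. Hence $E_\sigma[\tilde D;\sigma J=J']\le\binom nk^{-1/2}$. By (2.8), the permutations having a witness larger than $k_0$ contribute at most $\sum_k\binom nk^{2\eta-1/2}$, with the same range of $k$. This tends to $0$.

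*Permutations with only small witnesses.* Consider the remaining $\sigma$ for which $\Lambda$ has $d\ge1$ eigenvalues below $\varepsilon$. Put $X_1=Ad\log n$ and $X_2=X(n^{-2A})$. Since $X(\varepsilon)\le X_1+X_2$,

$$D\le De^{-X(\varepsilon)}\big\{e^{(1+1/\eta)X_1}+e^{(1+\eta)X_2}1\{X_2>0\}\big\}. \tag{2.13}$$

For the first term use the witness of Lemma 7. If its size is $k$, then $e^{(1+1/\eta)X_1}\le n^{ck/2}$ by the choice of $M$. Also $\binom nk\ge n^{ck}$ for $k\le k_0$. Sum over pairs of simple sets and use Lemma 4(a). The contribution is at most

$$\sum_{1\le k\le k_0}C^k\binom nk^{2\eta-1}n^{ck/2}\le\sum_{k\ge1}(Cn^{-c/4})^k\to0 .$$

For the second term use the witness $J$ of Lemma 6. By (2.10) and Lemma 5,

$$e^{(1+\eta)X_2}\le C^kn^{2\eta k}\Delta_J^{-1/2}.$$

The right side depends only on the restriction of $\sigma$ to $J$, so Lemma 4(a) applies again. There are at most $n^{2\eta k}$ pairs of simple sets, and $n^{3/2}\le n^{\eta k}$. By Lemma 5, the contribution is at most $\sum_{k\ge1}(Cn^{6\eta-c})^k\to0$.

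*The limit.* All other permutations have $\mu_1\ge\varepsilon$. Lemma 4(b) now gives $\limsup\|\tilde L_n\|_2^2\le EL^2$.

Let $H$ be a polynomial in $Z_1,\dots,Z_K$, and let $H_n$ be the same polynomial in $Z_{n,1},\dots,Z_{n,K}$. By (2.7),

$$\int\tilde L_nH_n\,d\gamma=E[H_n(\zeta);\zeta\in\mathcal G]\to ELH,\qquad\|H_n\|_2^2\to EH^2 .$$

Thus $\limsup\|L_n-H_n\|_1^2\le E(L-H)^2$, and the right side can be made arbitrarily small. Since $H_n\to H$ in law under $\gamma$, we conclude that $L_n\to L$ in law.

As $L>0$ and $EL=1$, Le Cam's first lemma gives mutual contiguity. The total variation distance is $\int(1-L_n)^+d\gamma$, which tends to $E(1-L)^+=\frac12E|L-1|<1$. ∎

**3. Examples.** For $b>0$, let $g_b$ be the even, continuous, $2\pi$-periodic function with

$$g_b(\lambda)=\frac{\exp\{(2\lambda-\pi)b\cot\lambda\}}{\cosh(\pi b\cot\lambda)},\qquad0<\lambda<\pi .$$

It is infinitely differentiable, has period $\pi$, and vanishes only at the multiples of $\pi$. Rosenblatt [12] showed that its prediction variance is asymptotic to a constant multiple of $n^{-2b}$; see also [1]. For $\theta>0$ put

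$$f_{b,\theta}(\lambda)=c_\theta\,\frac{g_b(\lambda+\pi/2)}{\theta+g_b(\lambda+\pi/2)}, \tag{3.1}$$

where $c_\theta$ makes the mean equal to $1$.

The prediction variance $s_n^2$ is the minimum of $(2\pi)^{-1}\int|H(e^{i\lambda})|^2f$ over monic polynomials $H$ of degree $n-1$. It is therefore monotone in $f$ and invariant under rotation. So (3.1) has $s_n\asymp n^{-b}$. Since $c_\theta\to1$ as $\theta\to0$, condition (1.2) holds for small $\theta$.

All these sequences are deterministic, and $Y_n$ converges weakly for each of them by [5]. For $b>1$, Theorem 1 shows that the distance between $P_n$ and $Q_n$ tends to $1$, whatever the value of $\theta$. For $b<1$ and small $\theta$, Theorem 2 gives mutual contiguity. In that case the limiting distance even tends to $0$ with $\theta$, by (2.1), because $f_{b,\theta}\to1$ at the origin and in $L^2$. Thus a Gaussian sequence can be exactly predictable from its past while its empirical process, for all large $n$, is as close as we please in total variation to that of an independent sample.

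Theorem 2 also covers zeros of finite order. An example is the density proportional to

$$\frac{1+\cos\lambda}{1+\theta+\cos\lambda},\qquad\theta>0 .$$

Here $f<2$ by concavity in $\cos\lambda$, and $s_n$ is bounded below because $\log f$ is integrable.

Finally, the condition $f(0)>0$ cannot be omitted. If $f$ is continuous and $f(0)=0$, the symmetric statistic $n^{-1/2}\sum\zeta_j$ tends to $0$ under $Q_n$, whereas it is standard normal under $P_n$.

## REFERENCES

[1] Babayan, N. M., Ginovyan, M. S. and Taqqu, M. S. (2020). Extensions of Rosenblatt's results on the asymptotic behavior of the prediction error for deterministic stationary sequences. arXiv:2006.00430.

[2] Billingsley, P. (1968). *Convergence of Probability Measures.* Wiley, New York.

[3] Breuer, P. and Major, P. (1983). Central limit theorems for non-linear functionals of Gaussian fields. *J. Multivariate Anal.* **13** 425–441.

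[4] Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* **280** 643–689.

[5] Csörgő, S. and Mielniczuk, J. (1996). The empirical process of a short-range dependent stationary sequence under Gaussian subordination. *Probab. Theory Related Fields* **104** 15–25.

[6] de Bernardini, D. F., Gallesco, C. and Popov, S. (2018). On uniform closeness of local times of Markov chains and i.i.d. sequences. *Stochastic Process. Appl.* **128** 3221–3252.

[7] Deo, C. M. (1973). A note on empirical processes of strong-mixing sequences. *Ann. Probab.* **1** 870–875.

[8] Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

[9] Jiao, S., Wu, Y. and Xu, J. (2025). The broken sample problem revisited: Proof of a conjecture by Bai–Hsing and high-dimensional extensions. arXiv:2503.14619.

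[10] Nourdin, I. and Peccati, G. (2012). *Normal Approximations with Malliavin Calculus.* Cambridge Univ. Press.

[11] Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes.* Springer, Berlin.

[12] Rosenblatt, M. (1957). Some purely deterministic processes. *J. Math. Mech.* **6** 801–810.
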